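\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\dTV}{d_{\rm TV}}

\title{Exponential Turnpikes for Episodic Reinforcement Learning and the Convergence Rate of Undiscounted Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long episodes in reinforcement learning are commonly handled with stationary policies and a fictitious discount factor $\gamma$, at the price of a bias of order $1-\gamma$. This paper asks how quickly the undiscounted finite-horizon problem becomes stationary by itself, that is, how fast plain value iteration converges. For every finite Markov decision process (MDP) whose average reward optimality equation is solvable, we prove that the number $N$ of iterations needed to halve the error satisfies
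\[
\tfrac14\max\{\kappa,\tau\}\le N\le C\kappa(\kappa+\tau).
\]
Here $\kappa$ is the condition number of that equation, $\tau$ measures the aperiodicity of optimal play, and $C$ is an absolute constant. The upper bound is attained, up to constants, for all $\kappa$ and $\tau$. In particular, if all deterministic stationary policies mix within $\tmix$ steps, then the worst-case halving time is $\Theta(\tmix^2)$, whatever the numbers of states and actions and the gaps between actions. This holds although non-stationary policies may never mix, and it fails for two-player games. As a consequence, an $\epsilon$-optimal episodic policy needs to depend on time only in its last $O(\tmix^2\log(\tmix/\epsilon))$ steps. Truncating the horizon therefore replaces the fictitious discount, with an exponentially small bias.
\end{abstract}

\section{Introduction}
The subject of this paper is episodic reinforcement learning with a long horizon $H$ and time-homogeneous dynamics. An optimal policy may use $H$ different decision rules. Practitioners usually train a single rule instead, with a discount factor $\gamma$ that is absent from the objective.

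Guo, Hu and Zhang \cite{GHZ} analyzed this recipe for policy gradient methods on ergodic MDPs. Their bounds contain a bias that decays polynomially in $H$ and does not vanish with further training. They asked about extensions to weakly communicating MDPs and to larger state and action spaces.

Behind the recipe lies a structural question: \emph{how far from the deadline does the remaining time stop mattering?} The finite-horizon values are the iterates of the undiscounted Bellman operator, so the answer is the convergence rate of plain value iteration. It has been known since the 1970s that this convergence is geometric whenever it occurs \cite{SF77,SF79}. The explicit rates we know of, however, either require coupling of arbitrary non-stationary policies or depend on action gaps and individual transition probabilities. Damping the iteration does not help here, because damped iterates are no longer finite-horizon values.

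This paper determines the rate for each MDP up to a square, and in the worst case up to an absolute constant.

\paragraph{Our approach.}
We do not couple trajectories. We bound the iterates from above, and their \emph{time averages} from below, by two solutions of the optimality equation that differ by a constant. Three steps shrink this constant. First, aperiodicity shows that an iterate close to the upper bound raises the time average at the same state (Lemma \ref{lem:lift}). Second, a maximum of shifted iterates turns these isolated gains into one approximate subsolution (Lemma \ref{lem:step}). Third, the conditioning of the equation rounds that subsolution to an exact solution (Lemma \ref{lem:round}).

\paragraph{Contributions.} There are three.
\begin{itemize}
\item We give dimension-free upper and lower bounds on the convergence time of undiscounted value iteration, for a class that includes all weakly communicating MDPs (Theorem \ref{thm:main}). Under uniform mixing the time is $O(\tmix^2)$, with or without discounting (Corollary \ref{cor:mix}).
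\item We show that both upper bounds are tight (Theorem \ref{thm:sharp}), and that mixing does not imply convergence once there is a second player (Proposition \ref{prop:seven}).
\item We deduce an exponential turnpike theorem (Theorem \ref{thm:turnpike}) and a reduction from any horizon to a logarithmic one (Theorem \ref{thm:transfer}). The reduction yields a policy search method with no residual bias and a cost bounded independently of $H$ (Theorem \ref{thm:alg}).
\end{itemize}

\paragraph{Related work.}
Schweitzer and Federgruen \cite{SF77,SF79} characterized when value iteration converges and proved that the convergence is geometric. Multi-step span contractions are studied in \cite{FST} and \cite[\S8.5]{Put}. Akian and Gaubert \cite{AG} extended the qualitative theory to convex monotone maps, and we follow them in working with subdifferentials. Mustafin, Sheng and Baumann \cite{MSB} obtain a contraction over $S^2$ steps when the optimal policy is unique, unichain and aperiodic. Their factor depends on the action gap and on the transition probabilities.

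For modified iterations more is known. Lee and Ryu \cite{LR} give sublinear rates for relaxed and anchored value iteration. The closest work is by Zurek and Chen \cite{ZC}. They prove geometric rates for relaxed and restarted anchored iterations in terms of a Bellman condition number, which they bound under uniform mixing. Our $\kappa$ is a state-value version of that number. What is new here is the treatment of the unmodified iteration, for which $\kappa$ alone cannot suffice.

Building subsolutions from maxima over time is a familiar device in max-plus algebra and viscosity theory. Turnpike theorems for discounted MDPs go back to Shapiro \cite{Sha}, and rolling horizon bounds under one-step ergodicity conditions appear in \cite{HL}. The stagewise learner of \S\ref{sec:trunc} is taken from \cite{PSDP,KWD}. Our contribution there is the proof that it may stop early.

\paragraph{Outline.}
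The parameters are defined in \S\ref{sec:setup}, and the convergence rate is established in \S\ref{sec:vi}. It is applied to episodic problems in \S\ref{sec:trunc}, and \S\ref{sec:concl} lists open questions. All proofs are in the appendix.

\section{Problem setup and preliminaries}\label{sec:setup}
\subsection{Problem setup}
An MDP has a state space $\cS$ of size $S<\infty$, a set of $A<\infty$ actions, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$ and an initial distribution $\rho$. As in \cite{GHZ}, a policy $\boldsymbol\pi$ is scored by
\[
V^H(\boldsymbol\pi)=\frac1H\,\Expect\sum\nolimits_{t=0}^{H-1}r(s_t,a_t),
\]
and $V^{H,\star}$ is the maximum over all policies, stationary or not. Define the Bellman operator
\[
(Tu)(s)=\max_a\Big\{r(s,a)+\sum\nolimits_{s'}p(s'|s,a)u(s')\Big\}.
\]
Then $J_n=T^n0$ is the optimal total reward over $n$ steps, and $V^{H,\star}=\rho J_H/H$.

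Distributions are row vectors. Inequalities and maxima of vectors are coordinatewise, and scalars are identified with constant vectors. We write $\|\cdot\|$ for the supremum norm and $\spn(u)=\max_su(s)-\min_su(s)$. The letters $C,c$ denote positive absolute constants.

\begin{assumption}\label{as:opt}
The optimality equation $Th=\eta^\star+h$ has a solution $\eta^\star\in\mathbb R$, $h\in\mathbb R^S$.
\end{assumption}
This assumption is in force throughout. It holds for all unichain and all weakly communicating MDPs, and $\eta^\star\in[0,1]$ is then the optimal average reward \cite[Chapters 8--9]{Put}. Put
\[
Lu=Tu-\eta^\star,\qquad \cF=\{h:Lh=h\},\qquad d(u)=\min_{h\in\cF}\|u-h\|.
\]
The operator $L$ has three properties:
\begin{equation}\label{eq:axioms}
L\text{ is monotone},\qquad L(u+x)=Lu+x\ \ (x\in\mathbb R),\qquad L\text{ is convex}.
\end{equation}
The first two make $L$ nonexpansive, so $d(Lu)\le d(u)$.

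\subsection{Three time scales}
Each quantity below is $\infty$ if no number satisfies its definition.

\paragraph{Halving time.} $N$ is the least integer $n\ge1$ such that $d(L^nu)\le d(u)/2$ for all $u$. Thus $d(L^nu)\le2^{-\lfloor n/N\rfloor}d(u)$ for all $n$.

\paragraph{Condition number.} $\kappa$ is the least number in $[1,\infty)$ such that $d(u)\le\kappa\|Lu-u\|$ for all $u$.

\paragraph{Settling time.} For $h\in\cF$, call a distribution $q$ \emph{free at $(h,s,j)$} if
\begin{equation}\label{eq:free}
(L^j(h+u))(s)\ge h(s)+qu\qquad\text{for all }u\in\mathbb R^S.
\end{equation}
Suppose that a policy, possibly randomized and history dependent, starts from $s$ and uses only actions attaining the maximum in $Th$. Then the law of $s_j$ is free, because $\Expect[\sum_{t<j}(r(s_t,a_t)-\eta^\star)+h(s_j)]=h(s)$.

We let $\tau$ be the least integer $t\ge1$ with the following property. For every $h\in\cF$ and $s\in\cS$ there are distributions $q_j$, $j\ge t$, such that $q_j$ is free at $(h,s,j)$ and
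\[
\dTV(q_j,q_t)\le1/16\qquad\text{for all }j\ge t.
\]
In words, \emph{some} way of playing optimally has nearly the same state distribution at all times from $\tau$ on. Nothing is required of suboptimal actions, and different initial states need not merge.

\subsection{Connection with mixing}
Let $P_\pi$ be the transition matrix of a stationary policy $\pi$. Let $\tmix$ be the least $t\ge1$ such that $\dTV(P_\pi^t(s,\cdot),P_\pi^t(s',\cdot))\le1/2$ for all $s,s'$ and all \emph{deterministic stationary} $\pi$. Call the MDP \emph{ergodic} if all these $P_\pi$ are irreducible and aperiodic. This is the standing assumption of \cite{GHZ}, and it implies $\tmix<\infty$.

\begin{lemma}\label{lem:mix}
If $\tmix<\infty$, then Assumption \ref{as:opt} holds, $h\in\cF$ is unique up to an additive constant, and $\kappa\le4\tmix$ and $\tau\le4\tmix$.
\end{lemma}
A bound of this kind on the condition number appears in \cite{ZC}. We include a short proof for completeness.

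\section{Undiscounted value iteration}\label{sec:vi}
We first observe that fast convergence forces both $\kappa$ and $\tau$ to be small.

\begin{lemma}\label{lem:nec}
We have $\kappa\le2N$ and $\tau\le4N$.
\end{lemma}

For the converse, let $\kappa,\tau<\infty$. Fix $v_0\notin\cF$ and set
\[
v_n=L^nv_0,\qquad R=2d(v_0),\qquad k=\lceil8\kappa\rceil,\qquad w=4k,\qquad \bar v_n=\frac1{2w}\sum_{i=0}^{2w-1}v_{n+i}.
\]
A pair $(h,G)$ with $h\in\cF$ and $G\le R$ is a \emph{bracket at time $n$} if
\[
h\le\bar v_n\qquad\text{and}\qquad v_n\le h+G.
\]
Convexity gives $\bar v_{n+1}\ge L\bar v_n$. Hence each of the two inequalities, once true, holds at all later times.

The next lemma is the only use of the settling time. Its second part says that one large iterate cannot be cancelled by the other terms of the average.

\begin{lemma}\label{lem:lift}
Let $(h,G)$ be a bracket at time $n$, and let $n'=n+2w+\tau$. Then
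\begin{itemize}
\item[(a)] $v_m\ge h-R/8$ for all $m\ge n'$;
\item[(b)] $(2w+2)(\bar v_{n'}-h)\ge v_m-h-R/4$ for $n'\le m\le n'+w$.
\end{itemize}
\end{lemma}

The condition number enters only through the following rounding statement.

\begin{lemma}\label{lem:round}
Let $h\in\cF$ and $\vartheta>0$. If $h\le U\le h+\vartheta$ and $LU\ge U-\vartheta/w$, then some $h'\in\cF$ satisfies $U-\vartheta/2\le h'\le L^kU$.
\end{lemma}

Together, these two lemmas tighten any wide bracket.

\begin{lemma}\label{lem:step}
If $(h,G)$ is a bracket at time $n$ with $G\ge3R/8$, then there is a bracket $(h',G-R/(64w))$ at time $n+3w+\tau$.
\end{lemma}

Iterating Lemma \ref{lem:step} gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:opt},
\[
\tfrac14\max\{\kappa,\tau\}\ \le\ N\ \le\ 2\cdot10^5\,\kappa(\kappa+\tau).
\]
\end{theorem}

\begin{corollary}\label{cor:mix}
Suppose that $\tmix<\infty$, and let $\gamma\in(0,1]$. Let $T_\gamma$ be the Bellman operator with discount $\gamma$. Let $h_\gamma$ be its fixed point if $\gamma<1$, and an element of $\cF$ if $\gamma=1$. Then for all $u$ and $n$,
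\[
\spn(T_\gamma^nu-h_\gamma)\le2^{-\lfloor n/(C\tmix^2)\rfloor}\,\spn(u-h_\gamma).
\]
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only \eqref{eq:axioms} and $\cF\neq\emptyset$. The theorem therefore also covers entropy-regularized Bellman operators. It covers the powers $L^j$ as well, whose fixed points describe the limit cycles of periodic MDPs.
\end{remark}

Neither term of $\kappa(\kappa+\tau)$ can be dropped, and the square in Corollary \ref{cor:mix} is needed.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] For all integers $a,b\ge1$ there is an MDP with $\kappa\le4a$, $\tau\le4b$ and $N\ge a(a+b)/2$.
\item[(b)] For every odd $m\ge3$ there is an ergodic MDP with two actions, $\tmix\le Cm$ and $N\ge m^2/2$. Its randomized stationary policies also mix within $Cm$ steps.
\end{itemize}
\end{theorem}

The last result of this section explains why the proof relies on convexity instead of coupling.

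\begin{proposition}\label{prop:seven}
\begin{itemize}
\item[(a)] There are an ergodic MDP with seven states, a non-stationary Markov policy and two initial states whose state distributions have disjoint supports at all times.
\item[(b)] There is a zero-sum stochastic game with perfect information and seven states in which every pair of deterministic stationary strategies induces an irreducible aperiodic chain, but value iteration, taken modulo constants, has an orbit of period seven.
\end{itemize}
\end{proposition}

\begin{remark}
The proof of \cite[Lemma 6]{GHZ} applies the span contraction theorem of \cite[\S8.5]{Put} with a coefficient computed from powers of single rules. That theorem concerns products of different rules, and part (a) shows that ergodicity does not control such products. The $O(1/H)$ conclusion of that lemma is correct, and Theorem \ref{thm:turnpike} refines it.
\end{remark}

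\section{Horizon truncation algorithm}\label{sec:trunc}
We now return to episodic problems. Assume $N<\infty$ and write
\[
\varepsilon_\ell=\kappa\,2^{-\lfloor\ell/N\rfloor}.
\]
If $\tmix<\infty$, then $\varepsilon_\ell\le\epsilon\le1/2$ for some $\ell=O(\tmix^2\log(\tmix/\epsilon))$.

\begin{theorem}[Exponential turnpike]\label{thm:turnpike}
There is $h_\infty\in\cF$ such that the following hold.
\begin{itemize}
\item[(a)] $|V^{H,\star}-\eta^\star-\rho h_\infty/H|\le2\varepsilon_H/H$ for all $H\ge1$.
\item[(b)] Let $\ell\le H$. If $\boldsymbol\pi$ follows one rule greedy for $h_\infty$ during the first $H-\ell$ steps and then plays optimally, its total loss satisfies $H(V^{H,\star}-V^H(\boldsymbol\pi))\le4\varepsilon_\ell$.
\end{itemize}
Conversely, for every odd $m\ge3$ there is an ergodic MDP with $\tmix\le Cm$ and the following property. If $H\ge\ell+Cm^2$, every policy that follows one rule, randomized or not, during the first $H-\ell$ steps has total loss at least $c(1-m^{-2})^\ell$.
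\end{theorem}

One does not need to know $h_\infty$. It is enough to solve a short problem approximately and repeat its first rule. We index rules by the number of steps that remain.

\begin{theorem}\label{thm:transfer}
Let $n\le H$. Suppose that the Markov policy $(\pi_n,\dots,\pi_1)$ earns an expected total reward of at least $J_n(s)-\zeta$ from every state $s$. Let $\boldsymbol\pi$ use the rule $\pi_{\min\{H-t,n\}}$ at time $t$. Then
\[
V^{H,\star}-V^H(\boldsymbol\pi)\le\zeta+2\varepsilon_{n-1}.
\]
\end{theorem}

Thus any finite-horizon method whose guarantee holds from all initial states, policy gradient methods included, can be run at a horizon logarithmic in $1/\epsilon$. Algorithm \ref{alg} is a simple instance. Like the algorithms of \cite{GHZ}, it uses only episodes started from $\rho$. Each stage is one sample-based natural gradient step from the uniform softmax policy.

\begin{algorithm}[ht]
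\caption{Truncated stagewise policy search}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of stages $n\le H$, batch size $M$, step size $\alpha$.
\FOR{$j=1,\dots,n$}
\STATE Sample $M$ episodes of length $j$: draw $s_0\sim\rho$, draw $a_0$ uniformly, then follow $\pi_{j-1},\dots,\pi_1$.
\STATE Let $\hat Q_j(s,a)$ be the mean total reward of those starting with $(s,a)$, or $0$ if there are none.
\STATE Set $\pi_j(a|s)\propto\exp(\alpha\hat Q_j(s,a))$.
\ENDFOR
\STATE \textbf{Output:} the policy $\boldsymbol\pi$ that uses $\pi_{\min\{H-t,n\}}$ at time $t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $A\ge2$, $\rho_{\min}=\min_s\rho(s)>0$ and $\epsilon,\delta\in(0,1)$. Take any integer $\ell\ge N\lceil\log_2(4\kappa/\epsilon)\rceil$ and set
\[
n=\min\{H,\ell+1\},\quad\alpha=\frac{4n\log A}{\epsilon},\quad M_0=\Big\lceil\frac{32n^4}{\epsilon^2}\log\frac{4nSA}{\delta}\Big\rceil,\quad M=\Big\lceil\frac{2AM_0}{\rho_{\min}}\Big\rceil.
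\]
With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies $V^{H,\star}-V^H(\boldsymbol\pi)\le\epsilon$.
\end{theorem}

\paragraph{Comparison with the fictitious discount.}
With $\gamma=1-H^{-\sigma}$, $\sigma\in(0,1)$, the two algorithms of \cite{GHZ} have bias bounds of order $H^{-\sigma/2}$ and $H^{-\sigma}$. A bias linear in $1-\gamma$ is inherent in the discounted objective. To see this, take $s,a\in\{0,1\}$ and $r(s,a)=s/2+a(1+\gamma)/8$, and let the next state be $1$ with probability $3/4-a/2$. Then $\tmix=1$. Action $1$ gains $(1+\gamma)/8$ now and loses $1/4$ one step later. The discounted optimal policy always takes it, and loses $(1-\gamma)/8$ at every step but the last.

Discounting therefore needs an effective horizon of order $1/\epsilon$, whereas truncation needs order $\log(1/\epsilon)$. Under uniform mixing, Theorem \ref{thm:alg} reaches every accuracy at every $H$ with $\tilde O(\mathrm{poly}(\tmix)A/(\rho_{\min}\epsilon^2))$ episodes. We have not optimized the polynomial and make no claim of statistical optimality.

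\section{Conclusion and extensions}\label{sec:concl}
Two quantities govern how fast a finite-horizon MDP becomes stationary: the conditioning of the optimality equation and the aperiodicity of optimal play. In the worst case their effects multiply, which produces the time scale $\tmix^2$ under uniform mixing.

Several questions remain. Our convergence bounds do not involve $S$ or $A$, but we have proved them only for finite models, and Borel spaces raise questions of measurability. Algorithm \ref{alg} needs an exploratory initial distribution and upper bounds on $N$ and $\kappa$. Finally, Proposition \ref{prop:seven} shows that games and robust MDPs require a hypothesis stronger than stationary mixing, and we do not know the right one.

\newpage
\appendix
\section*{Appendix}

\section{Preliminary facts}
Let $h\in\cF$ be nearest to $L^nu$. By nonexpansiveness, all later iterates stay within $d(L^nu)$ of $h$. Hence
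\begin{equation}\label{eq:cauchy}
\|L^ju-L^nu\|\le2d(L^nu)\qquad(j\ge n).
\end{equation}
We also use $\dTV(q,q')=\max_{u\in[0,1]^S}(q-q')u$, which gives $|(q-q')u|\le\dTV(q,q')\,\spn(u)$.

\subsection{Proof of Lemma \ref{lem:mix}}
Every deterministic stationary policy is unichain, so Assumption \ref{as:opt} holds. Fix $h\in\cF$ and $u$, and put $\xi=\|Lu-u\|$. Add a constant to $h$ so that $e=u-h$ satisfies $\max e=-\min e=D$. We show that $D\le4\tmix\xi$, and may assume $D>0$.

If an action $a$ is greedy for $u$ at $s$, then $p(\cdot|s,a)e\ge(Lu)(s)-h(s)\ge e(s)-\xi$. If $a$ is greedy for $h$ at $s$, then $p(\cdot|s,a)e\le(Lu)(s)-h(s)\le e(s)+\xi$. Let $\pi$ take an action of the first kind where $e\ge0$, and of the second kind elsewhere. The positive and negative parts of $e$ then satisfy
\[
P_\pi e_+\ge e_+-\xi,\qquad P_\pi e_-\ge e_--\xi.
\]
Let $t=\tmix$. From a maximizer of $e$, the chain is in $\{e>0\}$ at time $t$ with probability at least $1-t\xi/D$. From a minimizer, it is in $\{e<0\}$ with at least the same probability. Thus $1-2t\xi/D\le1/2$, which is the claim. It gives $\kappa\le4\tmix$, and the case $\xi=0$ gives uniqueness.

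Now let $\pi$ be deterministic and greedy for $h$. The law $q_j=P_\pi^j(s,\cdot)$ is free at $(h,s,j)$. For $j\ge t=4\tmix$ it is a mixture of rows of $P_\pi^t$. Since the maximal total variation distance between rows is submultiplicative, $\dTV(q_j,q_t)\le2^{-4}$. \qed

\subsection{Proof of Lemma \ref{lem:nec}}
Assume $N<\infty$. For every $u$,
\[
d(u)\le\|u-L^Nu\|+d(L^Nu)\le N\|Lu-u\|+d(u)/2,
\]
so $\kappa\le2N$.

Fix $h\in\cF$ and $s$. By \eqref{eq:axioms}, the function $u\mapsto(L^ju)(s)$ is convex and its subgradients are probability vectors. Its subdifferential $\mathcal Q_j$ at $h$ is therefore the set of distributions free at $(h,s,j)$. The subdifferential of a finite convex function is nonempty, compact and convex, and its support function is the directional derivative \cite[Theorem 23.4]{Roc}. That is,
\[
\psi_j(u):=\max_{q\in\mathcal Q_j}qu=\lim_{x\downarrow0}\frac{(L^j(h+xu))(s)-h(s)}{x}.
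\]
Let $j\ge t=4N$ and $u\in[0,1]^S$. Since $d(h+xu)\le x/2$, inequality \eqref{eq:cauchy} gives $\|L^j(h+xu)-L^t(h+xu)\|\le x/16$. Hence $\psi_t(u)-\psi_j(u)\le1/16$. Choose any $q_t\in\mathcal Q_t$. By the minimax theorem,
\[
\min_{q\in\mathcal Q_j}\dTV(q_t,q)=\max_{u\in[0,1]^S}\big(q_tu-\psi_j(u)\big)\le1/16.
\]
Taking $q_j$ to be a minimizer shows that $\tau\le4N$. \qed

\section{Proofs for undiscounted value iteration}
Since $R=2d(v_0)$, some $h_0\in\cF$ satisfies $h_0\le v_0\le h_0+R$. By monotonicity,
\begin{equation}\label{eq:range}
h_0\le v_m\le h_0+R\qquad(m\ge0).
\end{equation}
In particular, $(h_0,R)$ is a bracket at time $0$.

\subsection{Proof of Lemma \ref{lem:lift}}
Write $e_i=v_i-h$. For $i\ge n$ we have $e_i\le G\le R$. Also $e_i\ge v_i-\bar v_n\ge-R$ by \eqref{eq:range}. So $\spn(e_i)\le2R$.

For $j\ge\tau$, let $K_j$ be the stochastic matrix whose row $s$ is the distribution $q_j$ that the definition of $\tau$ provides for $(h,s)$. By \eqref{eq:free} and the total variation bound,
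\begin{equation}\label{eq:K}
e_{i+j}\ \ge\ K_je_i\ \ge\ K_\tau e_i-R/8\qquad(i\ge n,\ j\ge\tau).
\end{equation}

(a) Let $m\ge n'$. Apply \eqref{eq:K} with $j=m-i$ and average over $i=n,\dots,n+2w-1$. This gives $e_m\ge K_\tau(\bar v_n-h)-R/8\ge-R/8$.

(b) Put $\bar e=\bar v_{n'}-h$, and put $x_i=K_\tau e_{i-\tau}$ for $n'\le i<n'+2w$. The first inequality of \eqref{eq:K} gives $e_i\ge x_i$. Moreover $\sum_ix_i=2wK_\tau(\bar v_{n'-\tau}-h)\ge0$. Therefore
\begin{equation}\label{eq:b1}
2w\,\bar e\ \ge\ \sum\nolimits_i(e_i-x_i)\ \ge\ e_m-x_m.
\end{equation}
We next bound the same average in a second way. By (a), the first $w$ of the vectors $e_{n'},\dots,e_{n'+2w-1}$ are at least $-R/8$. The last $w$ have indices $i\ge m$. Applying \eqref{eq:K} from time $m-\tau$ for $i-m+\tau$ steps shows that each of them is at least $x_m-R/8$. Hence
\begin{equation}\label{eq:b2}
2\bar e\ge x_m-R/4.
\end{equation}
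Adding \eqref{eq:b1} and \eqref{eq:b2} proves (b). \qed

\subsection{Proof of Lemma \ref{lem:round}}
Put $\beta=\vartheta/w$ and $\lambda=\vartheta/k$, so that $\beta\le\lambda$ and $\beta k=\vartheta/4$. Since $LU\ge U-\beta$, the vectors $f_j=L^jU+\beta j$ are nondecreasing in $j$. Their average $z=\frac1k\sum_{j=0}^{k-1}f_j$ thus satisfies
\[
U\le z\le L^kU+\vartheta/4.
\]
By convexity, and because $L^kU\le h+\vartheta\le U+\vartheta$,
\[
Lz\le z+(L^kU-U)/k\le z+\lambda.
\]
The map $y\mapsto\max\{U,Ly-\lambda\}$ is therefore monotone and continuous, and it preserves the set $\{y:U\le y\le z\}$. Its iterates from $U$ increase to a fixed point $y$ in this set.

We have $Ly\le y+\lambda$, with equality at the states where $y>U$. At the other states, $Ly\ge LU\ge y-\beta$. So $\|Ly-y\|\le\lambda$, and some $f\in\cF$ satisfies $\|y-f\|\le\kappa\lambda\le\vartheta/8$. Let $h'=f-3\vartheta/8\in\cF$. Then
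\[
U-\vartheta/2\ \le\ y-\vartheta/2\ \le\ h'\ \le\ y-\vartheta/4\ \le\ z-\vartheta/4\ \le\ L^kU.
\]
\qed

\subsection{Proof of Lemma \ref{lem:step}}
Let $n'=n+2w+\tau$ and $\vartheta=R/(32w)$. Define
\[
U=\max\Big\{h,\ \max_{0\le i\le w}\big(v_{n'+i}-G+i\vartheta/w\big)\Big\}.
\]
Since $v_{n'+i}\le h+G$, we have $h\le U\le h+\vartheta$, and the term $i=0$ is at most $h$. By monotonicity,
\[
LU\ge\max\Big\{h,\ \max_{1\le i\le w}\big(v_{n'+i}-G+(i-1)\vartheta/w\big)\Big\}\ge U-\vartheta/w.
\]

We claim that $U\le\bar v_{n'}$. This is clear where $U=h$. If $U(s)>h(s)$, then some $m\in[n',n'+w]$ has $v_m(s)-h(s)>G-\vartheta\ge3R/8-\vartheta$. By Lemma \ref{lem:lift}(b),
\[
\bar v_{n'}(s)-h(s)\ge\frac{R/8-\vartheta}{2w+2}=\frac{4w-1}{2w+2}\,\vartheta\ge\vartheta,
\]
which proves the claim.

Take $h'$ from Lemma \ref{lem:round}. By convexity and the claim,
\[
\bar v_{n'+k}\ge L^k\bar v_{n'}\ge L^kU\ge h',
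\]
and so $\bar v_{n'+w}\ge h'$. The term $i=w$ in the definition of $U$ gives
\[
v_{n'+w}\le U+G-\vartheta\le h'+G-\vartheta/2.
\]
Thus $(h',G-R/(64w))$ is a bracket at time $n'+w=n+3w+\tau$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:mix}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Lemma \ref{lem:nec}. For the upper bound, assume $\kappa,\tau<\infty$. Start from the bracket $(h_0,R)$ and apply Lemma \ref{lem:step} $40w$ times. This yields a bracket $(h,3R/8)$ at time $40w(3w+\tau)$. By Lemma \ref{lem:lift}(a), at time $m=40w(3w+\tau)+2w+\tau$ we have
\[
h-R/8\le v_m\le h+3R/8.
\]
Since $h+R/8\in\cF$, it follows that $d(v_m)\le R/4=d(v_0)/2$. The time $m$ does not depend on $v_0$, so $N\le m$. Finally, $w\le36\kappa$ gives $m\le2\cdot10^5\kappa(\kappa+\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
For $\gamma=1$, Lemma \ref{lem:mix} gives $d(u)=\spn(u-h_1)/2$, and Theorem \ref{thm:main} gives $N\le C\tmix^2$.

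For $\gamma<1$, consider the undiscounted MDP with kernel $\gamma p(\cdot|s,a)+(1-\gamma)\rho$ and Bellman operator $T'$. Differences between rows of its $t$-step matrices are $\gamma^t$ times the original ones. Its mixing time is therefore at most $\tmix$. We have $T'u=T_\gamma u+(1-\gamma)\rho u$. Hence $h_\gamma$ solves its optimality equation, and the iterates of $T'$ and $T_\gamma$ agree modulo constants. Now apply the case $\gamma=1$.
\end{proof}

\section{Proofs for the lower bounds}
\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:ring}
\paragraph{The ring MDP.}
Fix an odd $m\ge3$ and $\omega\in(0,1]$. The states are the subsets of $\Z_m$ with one or two elements. An action selects an element $x$ of the current state; at a singleton the two actions coincide. With probability $1-\omega$ the next state is $\{x+1\}$. With probability $\omega$ an \emph{offer} arrives, and the next state is $\{x+1,y\}$ with $y$ uniform on $\Z_m$. The state does not record which element was offered. All rewards are zero.

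Let $u_0(s)=\mathbf 1\{0\in s\}$. By induction on $n$,
\begin{equation}\label{eq:ring}
(L^nu_0)(s)=\begin{cases}1,&-n\in s,\\ 1-(1-\omega/m)^n,&\text{otherwise.}\end{cases}
\end{equation}
Indeed, selecting $-n-1$ puts $-n$ in the next state surely. Any other selection does so with probability $\omega/m$.

To bound $\kappa$, fix $u$ and put $\xi=\|Lu-u\|$. Let $\phi(x)$ be the expected value of $u$ after selecting $x$. Then $|u(s)-\max_{x\in s}\phi(x)|\le\xi$. Every state that can follow the selection of $x$ contains $x+1$, so $\phi(x)\ge\phi(x+1)-\xi$. Going around the ring gives $\spn(\phi)\le(m-1)\xi$, and thus $\spn(u)\le(m+1)\xi$. So $\cF$ consists of the constants and $\kappa\le m$. Since $(1-\omega/m)^n\ge1-n\omega/m$, equation \eqref{eq:ring} now gives
\begin{equation}\label{eq:Nring}
N\ge m/(2\omega).
\end{equation}

\paragraph{Part (a) for $b\ge a$.}
Take $m=2a+1$ and $\omega=1/b$. Then $\kappa\le3a$ and $N\ge ab\ge a(a+b)/2$.

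All actions are greedy for a constant vector. Consider the history dependent policy that always selects the offered element. Given an offer among the first $j-1$ transitions, the element selected at time $j-1$ is uniform. The state $s_j$ then has a law $\mu$ that does not depend on $j$. So the law $q_j$ of $s_j$ satisfies $q_j\ge(1-(1-\omega)^{j-1})\mu\ge\frac{15}{16}\mu$ for $j\ge3b+1$. Hence $\tau\le4b$.

\paragraph{Part (a) for $b<a$.}
Take $m=2a+1$ and $\omega=1/m$. Add a state $\emptyset$, and add to every state an action that leads to $\emptyset$ surely. Then $q_j=\delta_\emptyset$ is free for every constant $h$, every $s$ and every $j\ge1$. Give $\emptyset$ a second action, which moves to a uniform singleton with probability $\omega$ and otherwise stays. Formula \eqref{eq:ring} is unchanged.

With $\xi$ and $\phi$ as before, every nonempty $s$ satisfies
\[
\big|u(s)-\max\{u(\emptyset),\max\nolimits_{x\in s}\phi(x)\}\big|\le\xi,
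\]
and again $\spn(\phi)\le(m-1)\xi$. The residual at $\emptyset$ shows that the mean of $u$ over singletons is at most $u(\emptyset)+m\xi$. Hence $\min\phi\le u(\emptyset)+(m+1)\xi$, and so $u(\emptyset)-\xi\le u\le u(\emptyset)+(2m+1)\xi$. Thus $\cF$ consists of the constants, $\tau=1$ and $\kappa\le m+1\le4a$. Finally, $N\ge m^2/2\ge a(a+b)/2$.

\paragraph{Part (b).}
Use the ring MDP without $\emptyset$ and with $\omega=1/m$. Then $N\ge m^2/2$ by \eqref{eq:Nring}.

Fix a stationary policy $\pi$, possibly randomized. The selected elements $x_t$ form a Markov chain on $\Z_m$, whose matrix we call $Q$. For $i\ne0$ put
\[
\theta_i=\frac1m\sum\nolimits_{y\in\Z_m}\pi\big(y+i\,\big|\,\{y,y+i\}\big).
\]
Then $\theta_i+\theta_{-i}=1$. Let $I$ consist of $0$ and one member $i$ of each pair $\{i,-i\}$, chosen so that $\theta_i\ge1/2$. Let $\nu$ be uniform on $I$, which has $(m+1)/2$ elements.

In $m$ steps without an offer, the selected element passes through every position once. Summing over the time of a single offer therefore gives, for $i\in I\setminus\{0\}$,
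\[
Q^m(x,x+i)\ge(1-1/m)^{m-1}\,\theta_i/m\ge1/(2em).
\]
The bound $1/(2em)$ also holds for $i=0$, by the event of no offer. Hence $Q^m(x,x+i)\ge\nu(i)/11$ for all $x$ and $i$.

We now estimate the Fourier coefficients $\hat\nu(j)$ for $j\neq0$. In this paragraph only, $\pi$ denotes the circle constant. We have $\sum_{i\in I}\cos(2\pi ij/m)=1/2$. Since $m$ is odd, also $\sum_{i\in I}\sin^2(2\pi ij/m)=m/4$. By the Cauchy--Schwarz inequality,
\[
|\hat\nu(j)|^2\le\frac{1/4+m(m-1)/8}{(m+1)^2/4}\le\frac12.
\]
Parseval's identity gives $\sum_{j\ne0}|\hat\nu(j)|^2=m/|I|-1<1$. Fourier inversion then gives $(\nu*\nu*\nu)(y)\ge(1-2^{-1/2})/m\ge1/(4m)$ for all $y$. Consequently
\begin{equation}\label{eq:doeblin}
Q^{3m}(x,y)\ge c_0/m\quad\text{for all }x,y,\qquad c_0=1/(4\cdot11^3).
\end{equation}

The law of $s_{t+1}$ given the past depends only on $x_t$, and every state can follow some selection. So the rows of $P_\pi^{3m+1}$ are positive and share a component of mass $c_0$. The chain is therefore irreducible and aperiodic, and it mixes within $(3m+1)/c_0$ steps. \qed

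\subsection{Proof of Proposition \ref{prop:seven}}
The state space is $\Z_7$ and the rewards are zero. Every state $s\ne0$ moves to $s-1$. At state $0$ a nonzero shift $a\in\Z_7$ is chosen, and the next state is $-1$ or $a-1$ with probability $1/2$ each. For a fixed shift $a\in\{1,\dots,6\}$, the chain has a cycle through all seven states and a cycle of length $a$. It is thus irreducible and aperiodic.

(a) The phase $s_t+t\in\Z_7$ can change only at state $0$. There it equals $t$, and it changes by $0$ or $a$. Choose $a=1$ when $t\equiv0$ or $2$, and $a=-1$ otherwise. Started from state $0$, the phase stays in $\{0,1\}$. Started from state $2$, it stays in $\{2,3\}$.

(b) Let $X=\{0,1,3\}\subset\Z_7$. At state $0$ the maximizer picks $i\in X$, then the minimizer picks $j\in X\setminus\{i\}$, and the shift is $i-j$. Every nonzero residue is a difference of two elements of $X$ in exactly one way. So $y-i+j\in X$ holds for both $j\in X\setminus\{i\}$ if and only if $y=i$. This means that
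\[
\max_{i\in X}\ \min_{j\in X\setminus\{i\}}\mathbf 1_X(y-i+j)=\mathbf 1_X(y)\qquad(y\in\Z_7).
\]
Let $v_n(s)=\mathbf 1_X(n-s)$. One step of value iteration maps $v_n$ to $v_{n+1}$. This is immediate at $s\ne0$, and at $s=0$ it follows from the identity above with $y=n+1$. The orbit has period seven, also modulo constants. \qed

\section{Proofs for the horizon truncation algorithm}
Let $v_n=L^n0=J_n-n\eta^\star$. Since $\|L0\|\le1$, we have $d(0)\le\kappa$, and so $d(v_n)\le\varepsilon_n$. By \eqref{eq:cauchy},
\begin{equation}\label{eq:tail}
\|v_j-v_n\|\le2\varepsilon_n\qquad(j\ge n).
\end{equation}
For a rule $\pi$, write $T_\pi u=r_\pi+P_\pi u$, where $r_\pi$ is its vector of expected rewards.

\subsection{Proof of Theorem \ref{thm:turnpike}}
By \eqref{eq:tail}, the sequence $v_n$ converges to some $h_\infty\in\cF$, with $\|v_n-h_\infty\|\le2\varepsilon_n$. This proves (a). If $\pi$ is greedy for $h_\infty$, then the policy in (b) has total reward
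\[
T_\pi^{H-\ell}J_\ell\ge T_\pi^{H-\ell}(h_\infty+\ell\eta^\star-2\varepsilon_\ell)=h_\infty+H\eta^\star-2\varepsilon_\ell\ge J_H-4\varepsilon_\ell.
\]

For the converse, take the ring MDP of Appendix \ref{app:ring} with $\omega=1/m$, and give it the rewards
\[
r(s,a)=\tfrac12\big(1+p(\cdot|s,a)u_0-u_0(s)\big)\in[0,1].
\]
The expected total reward of any policy telescopes to $\frac12(H+\Expect u_0(s_H)-\rho u_0)$. Put $\chi=1-m^{-2}$. By \eqref{eq:ring}, an optimal policy has $\Expect u_0(s_H)\ge1-\chi^H$.

Suppose that a policy follows one rule for $H-\ell\ge3m+1$ steps. By \eqref{eq:doeblin}, the event $-\ell\notin s_{H-\ell}$ has probability at least $c_0(1-1/m)\chi\ge c_0/2$. By \eqref{eq:ring}, this policy has $\Expect u_0(s_H)\le1-c_0\chi^\ell/2$. If $H-\ell\ge Cm^2$, then $\chi^{H-\ell}\le c_0/4$, so its total loss is at least $c_0\chi^\ell/8$. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}
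Let $\hat J_j$ be the total reward of $(\pi_j,\dots,\pi_1)$, with $\hat J_0=0$. Put $\Delta=\zeta+2\varepsilon_{n-1}$. Since $\hat J_{n-1}\le J_{n-1}$, inequality \eqref{eq:tail} gives
\[
T_{\pi_n}\hat J_{n-1}-\hat J_{n-1}\ge J_n-\zeta-J_{n-1}\ge\eta^\star-\Delta.
\]
Each further application of $T_{\pi_n}$ multiplies this increment by the stochastic matrix $P_{\pi_n}$, so the lower bound persists. The total reward of $\boldsymbol\pi$ is therefore
\[
T_{\pi_n}^{H-n}\hat J_n\ge J_n-\zeta+(H-n)(\eta^\star-\Delta).
\]
By \eqref{eq:tail} again, $J_H\le J_n+(H-n)\eta^\star+2\varepsilon_{n-1}$. The total loss is thus at most $(H-n+1)\Delta\le H\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}
Condition on the stages before $j$, and let $Q_j(s,a)=r(s,a)+p(\cdot|s,a)\hat J_{j-1}$. The number of episodes starting with $(s,a)$ is binomial with mean at least $2M_0$. By Chernoff's bound it is below $M_0$ with probability at most $e^{-M_0/4}\le\delta/(2nSA)$.

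Given the starting pairs, the returns are independent and lie in $[0,n]$. If there are at least $M_0$ of them for $(s,a)$, Hoeffding's inequality shows that $|\hat Q_j(s,a)-Q_j(s,a)|>\epsilon/(8n)$ has probability at most
\[
2\exp\big(-M_0\epsilon^2/(32n^4)\big)\le\delta/(2nSA).
\]
By a union bound, with probability at least $1-\delta$ all estimates at all stages are accurate to $\epsilon/(8n)$.

The softmax rule satisfies $\sum_a\pi_j(a|s)\hat Q_j(s,a)\ge\max_a\hat Q_j(s,a)-(\log A)/\alpha$. On the event above it follows that
\[
\hat J_j\ge T\hat J_{j-1}-\frac{\epsilon}{4n}-\frac{\epsilon}{4n}.
\]
By induction, $\hat J_n\ge J_n-\epsilon/2$. If $n=H$, this proves the claim. Otherwise $n-1=\ell$ and $2\varepsilon_\ell\le\epsilon/2$, and Theorem \ref{thm:transfer} applies with $\zeta=\epsilon/2$. \qed

\end{document}
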